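# A Statistical Perspective on Annealed MMD Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum maximum mean discrepancy (MMD) estimators can be computed by running preconditioned gradient descent (PGD) while the kernel lengthscale decreases. We regard the last iterate of this scheme as an estimator in its own right, and determine which influence functions a schedule of lengthscales and step sizes can approximate. For regular light-tailed models with location and scale parameters, the answer is all of them, apart from one parity constraint in certain symmetric models. This holds in every window of lengthscales, provided that lengthscales are matrices when the dimension exceeds one. Consequently, a schedule selected without the likelihood attains the Cramér–Rao bound, although no minimum MMD estimator in the window does. The conclusion fails for stable step sizes, and it can fail for ordinary and natural gradient descent.

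## 1 Introduction

A minimum MMD estimator fits a model $\{\mathbb P_\theta\}$ by matching kernel mean embeddings. It needs only a simulator, and its influence function is bounded (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). In exchange, its variance exceeds that of maximum likelihood by an amount that depends on the kernel lengthscale.

Kang et al. (2026) recently proposed computing this estimator by PGD while annealing the lengthscale from $\ell_0$ down to $\ell$. Their theory treats the schedule as a way to reach the minimizer at $\ell$. However, a finite run has examined the data at many lengthscales, and its last iterate depends on all of them.

This dependence can be useful. Consider estimating the mean of $\mathcal N(a,s^2\mathrm{Id})$ in the plane, at $s=1$. With $\ell_0^2=1$ and $\ell^2=1/2$, the two minimum MMD estimators have asymptotic variances $1.27$ and $1.42$ times the Cramér–Rao bound. Start from the first and take two long PGD steps on the objective of the second. The ratio falls to $1.05$ (Appendix D). This suggests a question:

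> *Which estimators can annealed PGD produce, when the only freedom is its schedule?*

We answer it to first order in the sample size. Theorem 3.2 identifies the closure of the attainable influence functions. Except for a parity constraint, it contains every influence function, and the approximation preserves bounds on gross-error sensitivity. Theorem 4.1 selects a schedule from the data and attains either the Cramér–Rao bound or the least variance under a given sensitivity bound.

Theorem 5.1 shows that annealing, long steps, the preconditioner and, for $d\ge2$, anisotropic lengthscales are each needed. In particular, it gives a statistical separation between the two preconditioners that Kang et al. compare experimentally.

**Notations:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L_2(\mathbb Q)$ and $L_\infty(\mathbb Q)$, and $\|\cdot\|_{\sup}$ for the supremum over $\mathbb R^d$. Continuous functions vanishing at infinity form the space $C_0$. The Loewner order is $\preceq$. For a finite signed measure $\nu$, set $\hat\nu(\omega)=\int e^{i\omega\cdot x}\,\mathrm d\nu(x)$.

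## 2 Background & Related Work

**Annealed PGD.** Let $\mathbb P_\theta=(G_\theta)_\#\rho$ be a model on $\mathbb R^d$, with $\theta$ in an open subset of $\mathbb R^p$. We observe $m$ IID samples $y_i$ from $\mathbb Q=\mathbb P_{\theta^*}$, with empirical measure $\widehat{\mathbb Q}_m$. Fix any $0<\ell<\ell_0$. We use the Gaussian kernels
$$k_\Lambda(x,y)=\exp\big(-\tfrac12(x-y)^\top\Lambda^{-1}(x-y)\big),\qquad \Lambda\in\mathcal W:=\{\ell^2\mathrm{Id}\preceq\Lambda\preceq\ell_0^2\mathrm{Id}\},$$
and put $\mathrm{MMD}^2_\Lambda(\mathbb P,\mathbb P')=\iint k_\Lambda\,\mathrm d(\mathbb P-\mathbb P')^{\otimes2}$.

A *schedule* is a finite sequence $\sigma=(\Lambda_t,\gamma_t)_{t=1}^T$ with scalar step sizes $\gamma_t>0$ and
$$\ell_0^2\mathrm{Id}=:\Lambda_0\succeq\Lambda_1\succeq\dots\succeq\Lambda_T\succeq\ell^2\mathrm{Id}.$$
Writing $J_\theta(z)$ for the Jacobian of $\theta\mapsto G_\theta(z)$, the iteration is
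$$\theta_t=\theta_{t-1}-\gamma_t\,\mathbb E_\rho[J_{\theta_{t-1}}^\top J_{\theta_{t-1}}]^{-1}\,\nabla_\theta\tfrac12\mathrm{MMD}^2_{\Lambda_t}(\mathbb P_{\theta_{t-1}},\widehat{\mathbb Q}_m).\tag{1}$$
When $\Lambda_t=\ell_t^2\mathrm{Id}$, and so always when $d=1$, this is the update of Kang et al. with zero ridge. As in their analysis, expectations under $\rho$ are exact.

We start at a minimum MMD estimator for $\Lambda_0$. Precisely, $\theta_0\to\theta^*$ in probability, and $\theta_0$ is a stationary point of $\mathrm{MMD}^2_{\Lambda_0}(\mathbb P_\theta,\widehat{\mathbb Q}_m)$ with probability tending to one. Briol et al. (2019, Proposition 1) give conditions for consistency. Finding such a point is the optimization problem studied by Alon et al. (2021) and Kang et al. (2026).

**Influence functions.** Let $S$ be the score at $\theta^*$ and $F=\mathbb E[SS^\top]$ the Fisher information. The influence functions of regular asymptotically linear estimators lie in
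$$\mathcal I=\{e\in L_2(\mathbb Q)^p:\ \mathbb Ee=0,\ \mathbb E[eS^\top]=\mathrm{Id}\}.$$
Each $e\in\mathcal I$ satisfies $\mathrm{Cov}(e)=F^{-1}+\mathrm{Cov}(e-F^{-1}S)$, so efficiency means $e=F^{-1}S$. The supremum of $\|e\|$ is the gross-error sensitivity. Minimizing $\|e\|_2$ under a bound on it is Hampel's problem (Hampel et al., 1986).

**Efficiency without a likelihood.** The closest statistical work is Briol et al. (2019). They prove asymptotic normality for a fixed kernel, and study the effect of the lengthscale and of kernel mixtures in Gaussian models.

Efficient likelihood-free estimators of other kinds are well known. They arise by optimally weighting moment conditions whose closed span contains the score (Feuerverger and McDunnough, 1981; Carrasco and Florens, 2014), or by averaging the corresponding estimators (Chen et al., 2016). We use this spanning principle. Those methods may choose arbitrary matrix weights, whereas (1) keeps one vector in memory, has one positive scalar gain per step, and never returns to a larger lengthscale. To our knowledge, the estimators reachable under these restrictions have not been studied.

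## 3 Annealed PGD as an Estimator

Write $X=G_{\theta^*}(z)$ and $J=J_{\theta^*}(z)$ for $z\sim\rho$, and let $(X',J')$ be an independent copy.

**Assumption 1 (Generator).** The map $\theta\mapsto G_\theta(z)$ is twice continuously differentiable. It and its first two derivatives are bounded in $L_2(\rho)$, uniformly near $\theta^*$.

**Assumption 2 (Regular model).** The model is differentiable in quadratic mean at $\theta^*$, the matrix $F$ is invertible, and $\mathbb Ee^{c\|X\|}<\infty$ for some $c>0$.

**Assumption 3 (Location and scale).** The tangent space $\{Ju:u\in\mathbb R^p\}$ contains the constant vector fields and the field $X$.

Assumption 1 is a local form of Assumption 2 of Kang et al. Assumption 3 holds whenever $G_\theta=a+s\,\tilde G_\vartheta$ with $a\in\mathbb R^d$ and $s>0$ among the parameters, as in the g-and-k model. The remaining parameters $\vartheta$ are arbitrary.

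Define
$$H=\mathbb E[J^\top J],\qquad \psi_\Lambda(x)=\mathbb E[J^\top\nabla_1k_\Lambda(X,x)],\qquad M_\Lambda=\mathbb E[J^\top\nabla_1\nabla_2k_\Lambda(X,X')J'],$$
$$A_\Lambda=H^{-1}M_\Lambda,\qquad \chi_\Lambda=M_\Lambda^{-1}\psi_\Lambda .$$
The inverses exist by Lemma E.1. After centering, $\chi_\Lambda$ is the influence function of the minimum MMD estimator at $\Lambda$. To a schedule $\sigma$ we associate
$$g_0=\chi_{\Lambda_0},\qquad g_t=g_{t-1}-\gamma_tA_{\Lambda_t}(g_{t-1}-\chi_{\Lambda_t}),\qquad e_\sigma=g_T-\mathbb Eg_T.\tag{2}$$
Let $K_m=\lceil\sqrt{\log m}\rceil$, and let $\mathcal S_m$ be the set of schedules whose length and step sizes are at most $K_m$. Every fixed schedule eventually belongs to $\mathcal S_m$.

**Proposition 3.1 (Linearization).** *Under Assumptions 1 and 2,*
$$\sup_{\sigma\in\mathcal S_m}\Big\|\theta_T-\theta^*-\frac1m\sum_{i=1}^me_\sigma(y_i)\Big\|=o_P(m^{-1/2}).$$

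The proof is in Appendix B.

One symmetry survives the recursion (2). Call the model *split* if $\mathbb Q$ is symmetric about its mean $\mu$ and there is an $H$-orthogonal decomposition $\mathbb R^p=U_-\oplus U_+$ such that $u^\top S$ is odd about $\mu$ for $u\in U_-$ and even for $u\in U_+$. In that case, let $R$ act as $\pm\mathrm{Id}$ on $U_\pm$ and set
$$\mathcal I^\circ=\{e\in\mathcal I:\ e(2\mu-x)=Re(x)\}.$$
If the model is not split, set $\mathcal I^\circ=\mathcal I$.

**Theorem 3.2 (Attainable influence functions).** *Under Assumptions 1–3, the closure of $\{e_\sigma\}$ in $L_2(\mathbb Q)^p$ equals $\mathcal I^\circ$, and it contains $F^{-1}S$. Moreover, for every $e\in\mathcal I^\circ$ and $\varepsilon,\eta>0$, there is a schedule with*
$$\|e_\sigma-e\|_2\le\varepsilon,\qquad \|e_\sigma\|_{\sup}\le\|e\|_\infty+\varepsilon,\qquad \gamma_t\le\frac{2+\eta}{\lambda_{\min}(A_{\Lambda_t})}\ \text{ for all }t.$$

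The proof is in Appendix A. The theorem needs no genericity condition, and the window $[\ell,\ell_0]$ may be arbitrarily short. If $\mathbb Q$ is asymmetric, annealed PGD can imitate any regular asymptotically linear estimator. In a split model it can imitate exactly those that respect reflection of the data to first order.

The proof has three parts.

1. The coordinates of the functions $\chi_\Lambda$ along one decreasing sequence of lengthscales span a dense subspace of $C_0$. It therefore suffices to realize matrix-weighted averages of these functions.
2. Repeated steps at one lengthscale rescale each eigendirection of $A_\Lambda$ freely. Shrinking one direction, lowering $\Lambda$ slightly and expanding again produces a shear, because the eigenvectors have turned. These operations generate all matrix weights unless the $A_\Lambda$ share an invariant subspace.
3. For the preconditioner $H$, a shared invariant subspace forces the model to be split.

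**Remark 3.3 (Origin of the tools).** Shaping a polynomial through step sizes is classical (Young, 1953), and iteration parameters have been studied as controls by Helmke and Wirth (2001). The shear is an instance of the saturation method of Jurdjevic and Kupka (1981). The density statement is related in spirit to the fingerprint theorems of scale space (Yuille and Poggio, 1985). We separate eigenvalues through flat-limit asymptotics of the kind studied by Barthelmé and Usevich (2021).

## 4 Annealed PGD with a Data-Driven Schedule

The schedule in Theorem 3.2 depends on $\theta^*$. However, every quantity in (2) is an expectation involving only the generator and the kernel. We can therefore form the analogue $e_{\sigma,\theta}$ of $e_\sigma$ at any $\theta$ near $\theta^*$ without a likelihood. Given a sensitivity bound $b\in(0,\infty]$, proceed as follows.

1. Round $\theta_0$ to a nearest point $\bar\theta$ of $m^{-1/2}\mathbb Z^p$.
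2. Among $\sigma\in\mathcal S_m$ with $\|e_{\sigma,\bar\theta}\|_{\sup}\le b$, minimize $\mathbb E_{\mathbb P_{\bar\theta}}\|e_{\sigma,\bar\theta}\|^2$ to within $1/K_m$. Use a rule that depends only on $m$ and $\bar\theta$, and take the empty schedule if there is no candidate.
3. Run (1) from $\theta_0$ with this schedule, and return the last iterate $\hat\theta_m$.

**Theorem 4.1 (Efficiency and optimal robustness).** *Let Assumptions 1–3 hold, and suppose that some element of $\mathcal I^\circ$ has $\|\cdot\|_\infty<b$. Let $e^b$ be the element of least $L_2$ norm in $\{e\in\mathcal I^\circ:\|e\|_\infty\le b\}$. Then*
$$\sqrt m(\hat\theta_m-\theta^*)=\frac1{\sqrt m}\sum_{i=1}^me^b(y_i)+o_P(1).$$
*In particular, $b=\infty$ is always allowed and gives $\sqrt m(\hat\theta_m-\theta^*)\Rightarrow\mathcal N(0,F^{-1})$.*

The proof is in Appendix B. For finite $b$, the function $e^b$ solves Hampel's problem, restricted to reflection-equivariant estimators if the model is split. The rounding in the first step is Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

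## 5 Ablation Study

We now remove each component in turn. Call a class of schedules *inefficient* if $\inf_\sigma\|e_\sigma\|_2^2>\operatorname{tr}F^{-1}$ over that class.

We also consider ordinary gradient descent (GD) and the natural gradient descent (NGD) of Briol et al. (2019). They obey Proposition 3.1 and (2) with $A_\Lambda=M_\Lambda$ and $A_\Lambda=\mathrm{Id}$, respectively.

**Theorem 5.1 (Each component is needed).**

(i) **Annealing and long steps.** *Under Assumptions 1–3, the schedules that draw their lengthscales from a fixed finite set are inefficient. So are the stable schedules, meaning those with $\gamma_t\le2/\lambda_{\max}(A_{\Lambda_t})$ for all $t$. Likewise, $\inf_{\Lambda\in\mathcal W}\operatorname{tr}\mathrm{Cov}(\chi_\Lambda)>\operatorname{tr}F^{-1}$.*

(ii) **Preconditioner.** *There is a three-parameter model on $\mathbb R$ satisfying Assumptions 1–3 for which the class of all schedules is inefficient under both GD and NGD, whatever the window.*

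(iii) **Anisotropy.** *For each $d\ge2$ and $\delta\in(0,1)$, there is a model on $\mathbb R^d$ satisfying Assumptions 1–3 with the following property. Under every schedule with scalar lengthscales, one fixed coordinate has asymptotic variance at least $1/(4\delta)$ times its Cramér–Rao bound.*

The proof is in Appendix C. Theorem 4.1 applies to the models in (ii) and (iii). Its gain over the best minimum MMD estimator with a scalar lengthscale can therefore be arbitrarily large.

**Remark 5.2 (The step-size bound is sharp).** Theorem 3.2 is false for $\eta=0$. Take $G_\theta=a+sz$ with $z\sim\mathcal N(0,1)$, at $(a,s)=(0,1)$, and let $\ell_0\le1$. At lengthscale $r$,
$$A_{r^2}=r(r^2+2)^{-3/2}\,\mathrm{diag}\big(1,\ 3/(r^2+2)\big),$$
so the location eigenvalue is the smaller one. With $\eta=0$, the location coordinate follows a stable scalar recursion. It is then bounded uniformly over schedules by the argument for (C.1), whereas its efficient influence function is $x$.

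## 6 Conclusions, Limitations and Future Work

Under Assumptions 1–3, the schedule of annealed PGD can select any first-order statistical behaviour, subject to one parity constraint. This includes efficiency and optimal bounded influence, and it depends on the choice of preconditioner.

The results are asymptotic, and the robustness they provide is infinitesimal. We do not bound the number of steps needed for a given accuracy, or the cost of selecting the schedule. Our construction amplifies intermediate errors, so it may need very large samples. Its step sizes are not monotone, which places it outside the convergence theory of Kang et al. We also assume a consistent starting point, exact simulator expectations, Gaussian kernels and an exponential moment.

Two questions seem natural next: how much variance a short schedule can remove, and what is attainable with step sizes between $2/\lambda_{\max}$ and $2/\lambda_{\min}$ in asymmetric models.

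# Appendices

Appendices A–C prove the three theorems, Appendix D computes the introductory example, and Appendix E collects auxiliary lemmas. Translating the data changes neither the algorithm nor the assumptions, so we take $\mathbb EX=0$ except in the explicit example of Appendix C.2.

## A Proof of Theorem 3.2

**Necessity.** By Lemma E.1, $\mathbb E[\chi_\Lambda S^\top]=\mathrm{Id}$, and (2) preserves this identity. Hence $e_\sigma\in\mathcal I$.

In a split model, $S(-x)=R^\top S(x)$. It follows that $\psi_\Lambda(-x)=R^\top\psi_\Lambda(x)$, and that $M_\Lambda$ and $F$, like $H$, are fixed by $N\mapsto R^\top NR$. Thus $A_\Lambda$ commutes with $R$, and both $\chi_\Lambda$ and $F^{-1}S$ satisfy $g(-x)=Rg(x)$. In every case, then, $e_\sigma$ and $F^{-1}S$ lie in the closed set $\mathcal I^\circ$.

**Sufficiency.** Let $\mathcal A$ be the algebra of matrices commuting with $R$ if the model is split, and of all $p\times p$ matrices otherwise. Fix $e\in\mathcal I^\circ$. Let $\mathcal B=\{v:\|v\|\le\|e\|_\infty\}$, intersected with its image under $R$ in the split case. Then $e$ takes values in $\mathcal B$ almost surely.

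Approximate $e$ in $L_2$ by a compactly supported continuous function, and project its values onto the closed convex set $\mathcal B$. In the split case, also apply the symmetrization
$$g\mapsto\tfrac12\big(g+Rg(-\,\cdot)\big).\tag{A.1}$$
This gives $g\in C_0^p$, arbitrarily close to $e$ in $L_2$, with $\|g\|_{\sup}\le\|e\|_\infty$.

By Lemma E.3, $g$ is a uniform limit of sums $\tilde g=\sum_{j\le n}W_j\chi_{L_j}$, where $L_1\succ L_2\succ\cdots$ lie in the interior of $\mathcal W$. In the split case, (A.1) fixes $g$ and replaces $W_j$ by $\frac12(W_j+RW_jR)$. We may therefore take $W_j\in\mathcal A$.

Now $\sum_jW_j=\mathbb E[\tilde gS^\top]$ is arbitrarily close to $\mathrm{Id}$. Multiplying by its inverse, we may assume $\sum_jW_j=\mathrm{Id}$. Proposition A.1 below approximates $\tilde g$ uniformly by some $g_T$. The mean of $g_T$ is arbitrarily close to $\mathbb Ee=0$, so centering completes the proof. ∎

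**Proposition A.1 (Realizing matrix weights).** *Let $L_1\succ\dots\succ L_n$ lie in the interior of $\mathcal W$, and let $W_j\in\mathcal A$ sum to $\mathrm{Id}$. Then $\sum_jW_j\chi_{L_j}$ is a uniform limit of functions $g_T$ produced by schedules with $\gamma_t\le(2+\eta)/\lambda_{\min}(A_{\Lambda_t})$.*

*Proof.* The statement is invariant under linear changes of parameter, so assume $H=\mathrm{Id}$. Then $A_\Lambda=M_\Lambda$ is symmetric. All steps below obey the stated bound.

Consider affine maps $g\mapsto Ng+f$ of $C_0^p$, where $N$ is a matrix and $f\in C_0^p$, with norm $\|N\|+\|f\|_{\sup}$. Composition is continuous in this norm. Put
$$\Phi_{\Lambda,N}(g)=\chi_\Lambda+N(g-\chi_\Lambda).$$
One step of (2) is $\Phi_{\Lambda,\mathrm{Id}-\gamma M_\Lambda}$, and $\Phi_{\Lambda,N}\circ\Phi_{\Lambda,N'}=\Phi_{\Lambda,NN'}$.

**Step 1: diagonal maps.** Suppose that $M_\Lambda$ has distinct eigenvalues $\lambda_i$, with orthonormal eigenvectors $o_i$. We show that $\Phi_{\Lambda,\sum_ir_io_io_i^\top}$ is a composition of steps at $\Lambda$, for any real $r_1,\dots,r_p$.

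The map
$$(\gamma_1,\dots,\gamma_p)\mapsto\Big(\prod_j(1-\gamma_j\lambda_i)\Big)_{i\le p}$$
vanishes at $\gamma_j=1/\lambda_j$, where its Jacobian is diagonal and invertible. Nearby step sizes therefore realize every small vector.

Let $\bar\gamma=(2+\eta)/\min_i\lambda_i$, so that $|1-\bar\gamma\lambda_i|\ge1+\eta$ for all $i$. For a large integer $q$, realize the small vector $(r_i(1-\bar\gamma\lambda_i)^{-q})_i$, and then take $q$ steps of size $\bar\gamma$.

**Step 2: respecting monotonicity.** Call an affine map *available at* an interior point $\Lambda$ if the following holds. For each $\varepsilon>0$ there is a ball around $\Lambda$ such that, for all $\Lambda'\succ\Lambda''$ in the ball, the map is within $\varepsilon$ of a composition of steps with nonincreasing lengthscales between $\Lambda'$ and $\Lambda''$.

The maps available at $\Lambda$ form a closed set. This set is also closed under composition: perform the first map between $\Lambda'$ and $(\Lambda'+\Lambda'')/2$, and the second between that midpoint and $\Lambda''$.

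By Lemma E.4, every nonempty open subset of the interior of $\mathcal W$ contains a ball $\mathcal O$ on which $M_\Lambda$ has distinct eigenvalues and analytic orthonormal eigenvectors $o_i(\Lambda)$. By continuity, the maps of Step 1 are available at each $\Lambda\in\mathcal O$.

**Step 3: shears.** Fix $\Lambda\in\mathcal O$, an index $i$, a matrix $B\succ0$ and $r\ne0$. A dot denotes the derivative at $h=0$ along $\Lambda-hB$.

Use Step 1 at $\Lambda$ to multiply the $i$th eigendirection by $h/r$, leaving the others unchanged. Then use it at $\Lambda-hB$ to multiply the $i$th eigendirection there, $o_i(h)$, by $r/h$. In the variable $y=g-\chi_\Lambda$, these two operations give
$$y_1=y+\big(\tfrac hr-1\big)o_io_i^\top y,\qquad y_2=y_1+\big(\tfrac rh-1\big)o_i(h)o_i(h)^\top\big(y_1-h\dot\chi+O(h^2)\big).$$
Since $\dot o_i\perp o_i$,
$$o_i(h)^\top(y_1-h\dot\chi)=h\big(r^{-1}o_i^\top y+\dot o_i^\top y-o_i^\top\dot\chi\big)+O\big(h^2(1+\|y\|_{\sup})\big).$$
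As $h\downarrow0$, the composition therefore converges to
$$\Psi_r:\ y\mapsto y+r\,o_i\big(\dot o_i^\top y-o_i^\top\dot\chi\big).$$
The same construction works at any nearby $\Lambda'$, and its limit is continuous in $\Lambda'$. Also $\Lambda'-hB\succ\Lambda''$ for small $h$. Hence $\Psi_r$ is available at $\Lambda$.

For $j\ne i$, let $D_K$ multiply the $o_j$ component of $y$ by $K$. As $K\to\infty$, the map $D_K^{-1}\circ\Psi_{r/K}\circ D_K$ converges to
$$y\mapsto\big(\mathrm{Id}+r\,(\dot o_i^\top o_j)\,o_io_j^\top\big)y.\tag{A.2}$$
So (A.2) is available too.

**Step 4: all of $\mathcal A$.** Let $\alpha_{ij}=o_j^\top\mathrm do_i$, where $\mathrm d$ is the differential in $\Lambda$. Orthonormality gives $\alpha_{ij}=-\alpha_{ji}$. Join $i$ and $j$ by an edge when $\alpha_{ij}$ is not identically zero on $\mathcal O$. By analyticity, the forms attached to the edges are simultaneously nonzero on a dense subset of $\mathcal O$. Fix $\Lambda$ in that subset.

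Positive definite matrices span the symmetric matrices. For each edge, some $B\succ0$ therefore gives $\dot o_i^\top o_j\ne0$. By (A.2), the matrices $\mathrm{Id}+ro_io_j^\top$ and $\mathrm{Id}+ro_jo_i^\top$ are available for all real $r$.

Commutators along paths give the same matrices for any two distinct indices in one connected component. Elementary and diagonal matrices generate the general linear group, which is dense in all matrices. Thus $\Phi_{\Lambda,N}$ is available whenever $N$ is block diagonal with respect to the components.

For a component $\mathcal C$, the projector $\Pi=\sum_{i\in\mathcal C}o_io_i^\top$ satisfies
$$\mathrm d\Pi=\sum_{i,j\in\mathcal C}\alpha_{ij}\,(o_jo_i^\top+o_io_j^\top)=0\quad\text{on }\mathcal O.$$
So $\Pi$ is a constant matrix that commutes with $M_{\Lambda'}$ for $\Lambda'\in\mathcal O$, and by analyticity for all $\Lambda'\succ0$. By Proposition A.2 below, either there is one component, or the model is split and there are two components, spanning $U_-$ and $U_+$. In both cases $\Phi_{\Lambda,N}$ is available for every $N\in\mathcal A$. Such points $\Lambda$ are dense in $\mathcal W$.

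**Step 5: running averages.** Let $V_j=W_1+\dots+W_j$, so that $V_0=0$ and $V_n=\mathrm{Id}$. After an arbitrarily small perturbation, every $L_j$ has the property of Step 4, the $L_j$ remain strictly ordered, and $V_1,\dots,V_n$ are invertible elements of $\mathcal A$.

Apply $\Phi_{L_j,V_j^{-1}V_{j-1}}$ for $j=1,\dots,n$. By induction, the result after $j$ maps is $V_j^{-1}\sum_{i\le j}W_i\chi_{L_i}$, whatever the initial function. Approximate the $j$th map by steps in a small neighbourhood of $L_j$. Since the $L_j$ are strictly ordered, the concatenation is a schedule. ∎

**Proposition A.2 (Invariant subspaces).** *Let $H=\mathrm{Id}$, and let $U$ be a nonzero proper subspace invariant under every $M_\Lambda$, $\Lambda\succ0$. Then the model is split and $\{U,U^\perp\}=\{U_-,U_+\}$.*

*Proof.* We use $\phi$, $\phi_u$, $u_c$ and $u_\circ$ from Lemma E.1. For $u\in U$ and $v\in U^\perp$ we have $u^\top M_\Lambda v=0$ for all $\Lambda$. Lemma E.2 then gives
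$$\operatorname{Re}\big(\phi_u\overline{\phi_v}\big)\equiv0.\tag{A.3}$$
Define the homogeneous polynomials $a_n^u(\omega)=\mathbb E[(\omega\cdot Ju)(\omega\cdot X)^{n-1}]$. By (E.3),
$$\operatorname{Re}\phi_u=-a_2^u+O(\|\omega\|^4),\qquad \operatorname{Im}\phi_u=a_1^u-\tfrac12a_3^u+O(\|\omega\|^5).$$
The terms of degrees two and four in (A.3) yield
$$a_1^ua_1^v=0,\qquad 2a_2^ua_2^v=a_1^ua_3^v+a_3^ua_1^v.\tag{A.4}$$
The preconditioner enters through the next identities. Since $\mathbb E[J^\top J]=\mathrm{Id}$, every $w\in\mathbb R^p$ satisfies
$$u_c\cdot w=\mathbb E[c\cdot Jw]=a_1^w(c),\qquad u_\circ\cdot w=\mathbb E[X\cdot Jw]=\operatorname{tr}a_2^w,\tag{A.5}$$
where the trace is that of the quadratic form.

A product of nonzero polynomials is nonzero. By (A.4), the map $w\mapsto a_1^w$ therefore vanishes on $U$ or on $U^\perp$. Exchanging the two if necessary, assume that it vanishes on $U^\perp$. By (A.5), every $u_c$ lies in $U$.

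Take $u=u_c$ in (A.4). Here $a_1^{u_c}=c\cdot\omega$, and $a_2^{u_c}=0$ because $\mathbb EX=0$. So $a_3^v=0$ for all $v\in U^\perp$. Then $a_2^ua_2^v=0$ for all $u\in U$ and $v\in U^\perp$, so $w\mapsto a_2^w$ vanishes on $U$ or on $U^\perp$. By (A.5), $u_\circ$ lies in $U^\perp$ or in $U$.

Now work in a ball around $\omega=0$ on which $\phi\ne0$. Taking $u=u_c$ in (A.3) shows that $\phi_v/\phi$ is real for $v\in U^\perp$. For $v\ne0$, the analytic function $\phi_v$ is nonzero on a dense set. Hence (A.3) shows that $\phi_u/\phi$ is imaginary for every $u\in U$.

However, $\phi_{u_\circ}/\phi=\omega\cdot\nabla\log\phi$ is not identically imaginary, by Lemma E.1(c). Thus $u_\circ\in U^\perp$, and $\omega\cdot\nabla\log\phi$ is real. Integrating along rays shows that $\phi$ is real near zero, and hence everywhere by analyticity. So $\mathbb Q$ is symmetric.

Finally, $\phi_u$ is imaginary for $u\in U$ and $\phi_v$ is real for $v\in U^\perp$. This means that $u^\top S$ is odd and $v^\top S$ is even. ∎

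## B Proof of Theorem 4.1

Below, $K=K_m$, and $C$ denotes constants that do not depend on $m$, on $\Lambda\in\mathcal W$ or on $\sigma\in\mathcal S_m$. Note that $(CK)^{CK}=m^{o(1)}$.

By Assumption 1, $G_\theta$ and $J_\theta$ are Lipschitz maps into $L_2(\rho)$ near $\theta^*$. The kernel derivatives of each order are bounded uniformly on $\mathcal W$. Hence the versions of $A_\Lambda$ and $\chi_\Lambda(x)$ at $\theta$ are bounded and Lipschitz in $(\theta,x)$, uniformly in $\Lambda$. By (2), both
$$\theta\mapsto\mathbb E_{\mathbb P_\theta}\|e_{\sigma,\theta}\|^2\qquad\text{and}\qquad\theta\mapsto\|e_{\sigma,\theta}\|_{\sup}$$
have Lipschitz constant at most $(CK)^{CK}$ near $\theta^*$.

Consider a deterministic sequence of grid points $\bar\theta_m=\theta^*+O(m^{-1/2})$, and let $\sigma_m$ be the selected schedules. The two functions above change by $o(1)$ between $\bar\theta_m$ and $\theta^*$, uniformly on $\mathcal S_m$.

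Fix $\varepsilon>0$. Mix $e^b$ with a small multiple of an element of $\mathcal I^\circ$ whose $L_\infty$ norm is below $b$, and apply Theorem 3.2. This gives a fixed schedule with $\|e_\sigma\|_{\sup}<b$ and $\|e_\sigma\|_2\le\|e^b\|_2+\varepsilon$. It is a candidate for all large $m$. Since $\varepsilon$ is arbitrary,
$$\limsup_m\|e_{\sigma_m}\|_2\le\|e^b\|_2,\qquad\limsup_m\|e_{\sigma_m}\|_{\sup}\le b.$$
Every weak limit point of $(e_{\sigma_m})$ therefore lies in the closed convex set that defines $e^b$, and has norm at most $\|e^b\|_2$. It must equal $e^b$. Weak convergence together with the bound on the norms gives $\|e_{\sigma_m}-e^b\|_2\to0$. By Chebyshev's inequality,
$$m^{-1/2}\sum_i(e_{\sigma_m}-e^b)(y_i)\to0\quad\text{in probability}.\tag{B.1}$$

For fixed $L$, the number of grid points within $Lm^{-1/2}$ of $\theta^*$ is bounded. By a union bound, (B.1) holds simultaneously for all of them. We show below that $\theta_0-\theta^*=O_P(m^{-1/2})$, so (B.1) also holds for the schedule selected from the data. Proposition 3.1 completes the proof. ∎

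### B.1 Proof of Proposition 3.1

Let $\xi=\sup_{\Lambda\in\mathcal W}\mathrm{MMD}_\Lambda(\widehat{\mathbb Q}_m,\mathbb Q)$. The spectral density of $k_\Lambda$ is at most $(\ell_0/\ell)^d$ times that of $k_{\ell^2\mathrm{Id}}$. Hence $\mathbb E\xi^2\le(\ell_0/\ell)^d/m$. Write $\Delta g=\int g\,\mathrm d(\widehat{\mathbb Q}_m-\mathbb Q)$.

Let $\mu_\theta$ and $\hat\mu$ be the embeddings of $\mathbb P_\theta$ and $\widehat{\mathbb Q}_m$ in the reproducing kernel Hilbert space of $k_\Lambda$. The feature map has bounded first and second derivatives. By Assumption 1 and Cauchy–Schwarz, $D\mu_\theta$ is bounded and Lipschitz near $\theta^*$. So is the inverse preconditioner.

The gradient in (1) is $D\mu_\theta^*(\mu_\theta-\hat\mu)$. At $\theta^*$ we have $D\mu^*D\mu=M_\Lambda$ and $D\mu^*(\hat\mu-\mu_{\theta^*})=\Delta\psi_\Lambda$. In particular, $\|\Delta\chi_\Lambda\|\le C\xi$. For $v$ in a fixed small ball, the preconditioned gradient at $\theta^*+v$ is therefore
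$$A_\Lambda(v-\Delta\chi_\Lambda)+O\big(\|v\|^2+\|v\|\xi\big).\tag{B.2}$$

Put $v_t=\theta_t-\theta^*$ and $r_t=v_t-\Delta g_t$. With probability tending to one, (B.2) vanishes at $(v_0,\Lambda_0)$. Consistency then gives $\|v_0\|\le C\xi$ and $\|r_0\|\le C\xi^2$. By induction, (1), (2) and (B.2) give
$$\|v_t\|\le(CK)^{t+1}\xi,\qquad\|r_t\|\le CK\big(\|r_{t-1}\|+(CK)^{2t}\xi^2\big).$$
The first bound keeps all iterates in the ball with probability tending to one. The second gives $\|r_T\|\le(CK)^{CK}\xi^2=o_P(m^{-1/2})$. The same argument applies to GD and NGD. ∎

## C Proof of Theorem 5.1

### C.1 Annealing and long steps

We first show that the following is impossible:
$$\|S(x)-c\|\le\mathcal E(x)\quad\mathbb Q\text{-a.s., for some }c\in\mathbb R^p\text{ and }\mathcal E\in C_0.\tag{$*$}$$
Let $s$ be the score for translation of the first coordinate. By (E.1), $\mathbb E[s(X)h(X_1)]=\mathbb Eh'(X_1)$ whenever $h'\in C_c^\infty$. By Fubini's theorem, $X_1$ therefore has density
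$$f(r)=\mathbb E[s\,\mathbf 1\{X_1>r\}]=-\mathbb E[s\,\mathbf 1\{X_1\le r\}].$$
Under $(*)$, $s$ is bounded and tends to a constant $c'$ at infinity.

If $c'\le0$, then $f(r)\le\epsilon(r)\,\mathbb Q(X_1>r)$ for $r\ge0$, where $\epsilon$ is bounded and tends to zero. Also $\mathbb Q(X_1>0)>0$, since $X_1$ is centered and has a density. Grönwall's inequality gives $\mathbb Q(X_1>r)\ge e^{-o(r)}$, which contradicts the exponential moment. If $c'\ge0$, the left tail gives the same contradiction.

With a fixed finite set of lengthscales, all coordinates of all $e_\sigma$ lie in one finite-dimensional subspace of $C_0+\mathbb R$. This subspace is closed in $L_2$, so efficiency in the limit would imply $(*)$.

For a stable schedule, $\mathrm{Id}-\gamma_tA_{\Lambda_t}$ is nonexpansive in the norm $\|v\|_H=(v^\top Hv)^{1/2}$. Hence, pointwise in $x$,
$$\|g_t-\chi_{\Lambda_t}\|_H\le\|g_{t-1}-\chi_{\Lambda_{t-1}}\|_H+\|\chi_{\Lambda_{t-1}}-\chi_{\Lambda_t}\|_H.$$
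Monotonicity gives $\sum_t\|\Lambda_{t-1}-\Lambda_t\|\le\operatorname{tr}\Lambda_0$. By (E.2), both $\chi_\Lambda(x)$ and its derivative in $\Lambda$ are bounded on $\mathcal W$ by a multiple of $\mathbb E[\|S(X)\|e^{-\|X-x\|^2/(4\ell_0^2)}]$. Summing over $t$,
$$\|g_T(x)\|\le C\,\mathbb E\big[\|S(X)\|\,e^{-\|X-x\|^2/(4\ell_0^2)}\big],\tag{C.1}$$
with $C$ independent of the schedule. The right side belongs to $C_0$.

Suppose that $e_\sigma\to F^{-1}S$ along stable schedules. Pass to a subsequence that converges almost surely and along which $\mathbb Eg_T$ converges. Then (C.1) implies $(*)$. The functions $\chi_\Lambda$ also satisfy (C.1), which proves the last assertion of (i). ∎

### C.2 Preconditioner

Let $G=a+\alpha Z_2-\beta Z_1$, where the $Z_k$ are independent standard gamma variables of shape $k$. Take $\theta=(a,\,2\alpha-\beta,\,2\alpha+\beta)$, with true values $a=0$ and $\alpha=\beta=1$. With $y=x-a$, the density is
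$$\frac{\beta\,e^{y/\beta}}{(\alpha+\beta)^2}\quad(y\le0),\qquad\Big(\frac{y}{\alpha(\alpha+\beta)}+\frac{\beta}{(\alpha+\beta)^2}\Big)e^{-y/\alpha}\quad(y\ge0).$$
It is positive and continuously differentiable in $(x,\theta)$, with continuous Fisher information. This implies differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

Writing $r=1/(2x+1)$, the scores at the truth are:

| | $S_a$ | $S_\alpha$ | $S_\beta$ |
|---|---|---|---|
| $x>0$ | $1-2r$ | $x-\frac32+\frac r2$ | $-\frac12+\frac r2$ |
| $x<0$ | $-1$ | $-1$ | $-x$ |

They are linearly independent, and the remaining assumptions are immediate.

The log characteristic function is $i\omega a-2\log(1-i\omega\alpha)-\log(1+i\omega\beta)$. Its derivatives in the three coordinates of $\theta$, at the truth, are
$$i\omega,\qquad\frac{i\omega}{1+\omega^2},\qquad-\frac{\omega^2}{1+\omega^2}.$$
The first two are imaginary and the third is real. By (E.2), $M_\Lambda$ is block diagonal for every $\Lambda$, with the third coordinate as one block. Under GD or NGD, the third coordinate of $e_\sigma$ is thus a linear combination of constants and the functions $\psi_{\Lambda,3}$.

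With $\omega\sim\mathcal N(0,\Lambda^{-1})$,
$$\mathbb E\psi_{\Lambda,3}(X+t)=-\mathbb E\Big[\frac{\omega^2}{1+\omega^2}|\phi(\omega)|^2e^{-i\omega t}\Big],$$
which is even in $t$. Since $|S_a|\le1$, translation by $t$ multiplies the density by at most $e^{|t|}$. So $e\mapsto\mathbb Ee(X+t)$ is continuous on $L_2(\mathbb Q)$. Consequently, $\mathbb Ee(X+t)$ is even in $t$ for every $L_2$ limit $e$ of these third coordinates.

The third coordinate of $F^{-1}S$ is a nonzero combination $e=c_1S_a+c_2S_\alpha+c_3S_\beta$. Here $\mathbb EX=1$ and the tails are exponential. As $t\to+\infty$,
$$\mathbb Ee(X+t)=c_2t+c_1-\frac{c_2+c_3}2+\frac{c_2+c_3-4c_1}{4t}+o(1/t),$$
$$\mathbb Ee(X-t)=c_3t-c_1-c_2-c_3+o(1/t).$$
Equality would force, in turn, $c_2=c_3$, $c_1=-c_2/2$ and $c_1=c_2/2$. All three coefficients would vanish, a contradiction. ∎

### C.3 Anisotropy

Let $c_0,\dots,c_7$ be the eighth roots of unity in the first coordinate plane, in cyclic order. Give $c_j$ the sign $\epsilon_j=(-1)^{\lfloor j/2\rfloor}$ and the weight $w_j$, equal to $(1-\delta)/4$ for even $j$ and $\delta/4$ for odd $j$. Let $h$ be a radial density supported in the ball of radius $1/4$, with $\sqrt h$ smooth. Draw $j\sim w$ and $\zeta\sim h$ independently, and set
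$$G_\theta=a+s\,(c_j+\zeta+\vartheta\,\epsilon_jc_j/w_j),\qquad\theta^*=(a,s,\vartheta)=(0,1,0).$$
Near $\theta^*$ the eight bumps are disjoint. The square root of the density $q_\theta$ is then smooth and compactly supported, so the model is differentiable in quadratic mean. At $\theta^*$,
$$\partial_\vartheta q=f_0+f_1,\qquad f_i=-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\epsilon_j\,c_j\cdot\nabla h(\cdot-c_j).$$

Rotation by $\pi/2$ changes the sign of $f_0$ and $f_1$. It fixes $q$, $\partial_sq$ and the translation derivatives normal to the plane. Rotation by $\pi$ fixes $f_0$ and $f_1$, and changes the sign of the two in-plane translation derivatives. Thus $f_0$ and $f_1$ are orthogonal to all location and scale derivatives, both in the Fisher inner product and under every isotropic kernel.

The location and scale derivatives are linearly independent, because no nontrivial one-parameter group of translations and dilations preserves $q$. Hence $F$ is invertible and Assumptions 1–3 hold. Writing $N=\int f_0^2/q$, we have $\int f_1^2/q=N(1-\delta)/\delta$. The Cramér–Rao bound for $\vartheta$ is therefore $\delta/N$.

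Rotation by $\pi/4$ maps $f_0$ to $f_1$. The two functions thus have equal norm under every isotropic kernel, so $f_0-f_1$ is also orthogonal to $f_0+f_1$. By (E.2), $\int\psi_\Lambda\,(f_0-f_1)=0$ for every scalar $\Lambda$. The same holds with a constant in place of $\psi_\Lambda$.

Let $e$ be the $\vartheta$ coordinate of $e_\sigma$. Then $\int e\,(f_0-f_1)=0$ and $\int e\,(f_0+f_1)=1$, so $\int ef_0=1/2$. Cauchy–Schwarz gives
$$\|e\|_2^2\ge\frac1{4N}=\frac1{4\delta}\cdot\frac\delta N.\qquad∎$$

## D Details of the Illustrative Example

For $G_\theta=a+sz$ with $z\sim\mathcal N(0,\mathrm{Id}_2)$, the location block decouples at scalar lengthscales. At lengthscale $r$, this block of $A$ is a multiple $\lambda_r\mathrm{Id}$, and
$$\chi_{r^2}(x)=(1+\tau)^2\,x\,e^{-\tau\|x\|^2/2},\qquad\tau=\frac1{r^2+1}.$$
A Gaussian integral shows that each coordinate has covariance
$$\Big(1-\frac1{(r^2+2)(r'^2+2)}\Big)^{-2}$$
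between lengthscales $r$ and $r'$. The variances at $r^2=1$ and $r^2=1/2$ are $81/64$ and $625/441$, and the covariance is $225/169$.

Two steps of size $3/\lambda_\ell$ at $\ell^2=1/2$ give $g_2=4\chi_1-3\chi_{1/2}$. Its variance per coordinate is
$$16\cdot\tfrac{81}{64}+9\cdot\tfrac{625}{441}-24\cdot\tfrac{225}{169}\approx1.052,$$
while the Cramér–Rao bound is $1$.

## E Auxiliary Results

Let $\phi(\omega)=\mathbb Ee^{i\omega\cdot X}$ and $\phi_u(\omega)=\mathbb E[u^\top S(X)\,e^{i\omega\cdot X}]$.

**Lemma E.1 (Score identities).** *Let Assumptions 1 and 2 hold.*

(a) *For bounded $h$ with bounded first and second derivatives,*
$$\mathbb E[h(X)S(X)]=\mathbb E[J^\top\nabla h(X)].\tag{E.1}$$
*Consequently, with $\omega\sim\mathcal N(0,\Lambda^{-1})$,*
$$\psi_\Lambda(x)=\mathbb E[S(X)k_\Lambda(X,x)],\qquad u^\top M_\Lambda v=\mathbb E\big[u^\top S(X)\,k_\Lambda(X,X')\,v^\top S(X')\big]=\mathbb E\big[\phi_u(\omega)\overline{\phi_v(\omega)}\big],\tag{E.2}$$
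*and, for every $\omega\in\mathbb R^d$,*
$$\phi_u(\omega)=i\,\mathbb E[(\omega\cdot Ju)\,e^{i\omega\cdot X}].\tag{E.3}$$

(b) *The functions $\phi$ and $\phi_u$ are real analytic. The matrices $H$ and $M_\Lambda$ are positive definite, and $\mathbb E[\chi_\Lambda S^\top]=\mathrm{Id}$. The map $\Lambda\mapsto\chi_\Lambda\in C_0^p$ is smooth.*

(c) *The function $\omega\cdot\nabla|\phi|^2$ is nonzero on a dense set. Under Assumption 3, define $u_c$ and $u_\circ$ by $Ju_c=c$ and $Ju_\circ=X$. Then $\phi_{u_c}=i(c\cdot\omega)\phi$ and $\phi_{u_\circ}=\omega\cdot\nabla\phi$.*

*Proof.* (a) Both sides of (E.1) equal the gradient of $\int h\,\mathrm d\mathbb P_\theta$ at $\theta^*$. The left side comes from differentiability in quadratic mean, and the right side from Assumption 1. Apply (E.1) to $k_\Lambda(\cdot,x)$, to the coordinates of $\psi_\Lambda$, and to $e^{i\omega\cdot x}$. Then use $k_\Lambda(x,y)=\mathbb Ee^{i\omega\cdot(x-y)}$.

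(b) Analyticity follows from the exponential moment and Cauchy–Schwarz. For $u\ne0$, invertibility of $F$ gives $\phi_u\not\equiv0$. So $u^\top M_\Lambda u>0$ by (E.2), and $Ju\ne0$ by (E.3). The remaining claims follow from (E.2), since every derivative of $k_\Lambda$ in $\Lambda$ is a polynomial in $x-y$ times a Gaussian.

(c) The variable $X$ is not constant, since otherwise $\mathbb ES=0$ would give $F=0$. Hence the analytic function
$$\omega\cdot\nabla|\phi|^2=-2\,\omega^\top\mathrm{Cov}(X)\,\omega+O(\|\omega\|^4)$$
is not identically zero. The two formulas are cases of (E.3). ∎

**Lemma E.2 (Vanishing at all lengthscales).** *For finite signed measures $\nu,\nu'$, the function $I(\Lambda)=\iint k_\Lambda\,\mathrm d\nu\,\mathrm d\nu'$ is real analytic on $\{\Lambda\succ0\}$. In particular, so is $M_\Lambda$. If $I\equiv0$, then $\operatorname{Re}(\hat\nu\,\overline{\hat\nu'})\equiv0$.*

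*Proof.* The integral extends holomorphically to complex symmetric $\Lambda^{-1}$ with positive definite real part. This gives analyticity.

If $I\equiv0$, let $\Lambda^{-1}\to2t\,\omega\omega^\top$ to obtain
$$\iint e^{-t(\omega\cdot(x-y))^2}\,\mathrm d\nu(x)\,\mathrm d\nu'(y)=0\qquad(t\ge0).$$
By uniqueness of Laplace transforms, the image of $\nu\otimes\nu'$ under $(x,y)\mapsto(\omega\cdot(x-y))^2$ is zero. Integrating $\cos\sqrt{\,\cdot\,}$ against it proves the claim. ∎

**Lemma E.3 (One annealing path spans $C_0$).** *Under Assumptions 1–3, there are $L_1\succ L_2\succ\cdots$ in the interior of $\mathcal W$ such that the coordinates of the functions $\chi_{L_j}$ span a dense subspace of $C_0$.*

*Proof.* Choose a sequence $(B_j)$ in $\{\mathrm{Id}\preceq B\preceq2\,\mathrm{Id}\}$ that has every point of this set as a limit point. Set
$$L_j=\ell^2\mathrm{Id}+(\ell_0^2-\ell^2)\,3^{-j}B_j,\qquad j\ge1.$$
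These matrices decrease strictly and lie in the interior of $\mathcal W$.

An analytic function of $\Lambda\succ0$ that vanishes at every $L_j$ is identically zero. Otherwise, its lowest nonzero homogeneous Taylor term at $\ell^2\mathrm{Id}$ would vanish at every limit point of $(B_j)$, and so on an open set.

Let a finite signed measure $\nu$ annihilate the coordinates of all the $\chi_{L_j}$, or equivalently of all the $\psi_{L_j}$. By the preceding paragraph and Lemma E.2, $\operatorname{Re}(\phi_u\overline{\hat\nu})\equiv0$ for every $u$.

Fix $\omega$ with $\omega\cdot\nabla|\phi|^2\ne0$, so that $\omega\ne0$ and $\phi(\omega)\ne0$. Taking $u=u_c$ shows that $\hat\nu(\omega)=r\phi(\omega)$ for some real $r$. Taking $u=u_\circ$ gives $r\,\omega\cdot\nabla|\phi|^2=0$, so $r=0$. Such points $\omega$ are dense and $\hat\nu$ is continuous, so $\nu=0$. The Hahn–Banach and Riesz representation theorems finish the proof. ∎

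**Lemma E.4 (Distinct eigenvalues).** *Under Assumptions 1 and 2, $A_\Lambda$ has $p$ distinct eigenvalues for $\Lambda$ in a dense open subset of $\{\Lambda\succ0\}$.*

*Proof.* The discriminant of $A_\Lambda$ is analytic, so it suffices to find one such $\Lambda$, which may lie outside $\mathcal W$.

Choose rationally independent $w_1,\dots,w_d>0$, and order multi-indices $\alpha$ by $w\cdot\alpha$. The Taylor series of $\phi_u$ is $\sum_\alpha c_\alpha(u)(i\omega)^\alpha$, where $c_\alpha(u)=\mathbb E[u^\top S\,X^\alpha]/\alpha!$ is real and linear in $u$. This series is nonzero when $u\ne0$. By Gaussian elimination, there is a basis $u_1,\dots,u_p$ whose lowest terms are $(i\omega)^{\alpha_1},\dots,(i\omega)^{\alpha_p}$, with distinct $\alpha_j$.

Let $\Lambda_s=\mathrm{diag}(s^{2w_1},\dots,s^{2w_d})$ and $\zeta\sim\mathcal N(0,\mathrm{Id})$. Each derivative of $\phi_{u_j}$ is bounded. Taylor's theorem of sufficiently high order therefore gives
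$$s^{w\cdot\alpha_j}\,\phi_{u_j}(\Lambda_s^{-1/2}\zeta)\to(i\zeta)^{\alpha_j}\quad\text{in }L_2,\text{ as }s\to\infty.$$
The limits are linearly independent. By (E.2), for $u=\sum_jt_ju_j$ and large $s$,
$$u^\top M_{\Lambda_s}u\asymp\sum_js^{-2w\cdot\alpha_j}t_j^2,\qquad u^\top Hu\asymp\sum_jt_j^2,$$
with constants independent of $s$ and $u$. By the Courant–Fischer theorem, the eigenvalues of $A_{\Lambda_s}$ are comparable to the numbers $s^{-2w\cdot\alpha_j}$. The exponents are distinct, so the eigenvalues are distinct for large $s$. ∎
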